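# Momentum under Random Client Sampling: A Sharp Acceleration Threshold and an Optimal Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical momentum often brings little benefit to Federated Learning (FL) when only a fraction $C$ of heterogeneous clients takes part in each round. Generalized Heavy-Ball Momentum (GHBM), which measures momentum over $\tau$ rounds, does much better in experiments. Its theory, however, covers a modified update under cyclic participation. We determine when momentum accelerates under uniformly random participation. To each linear momentum rule we attach an explicit number, its *lead* $\ell$. On quadratic losses with arbitrarily different client Hessians and global condition number $\kappa$, the rule converges on the time scale $\sqrt\kappa$ if $\ell>(1-C)/(2C)$. If the inequality is reversed, every tuning either diverges or needs order $\kappa$ rounds. Hence classical momentum never accelerates, Nesterov momentum has its threshold at $C=1/3$, and GHBM has its threshold at $\tau=\frac{3}{2C}-\frac12$. The prescribed window $\tau=1/C$ is too short, while the random windows of LocalGHBM, which have the same mean, suffice in large populations. The threshold persists, up to $1/2$ in the lead, for smooth strongly convex objectives with non-conflicting clients. Finally, we give a momentum rule that attains the optimal linear rate for ill-conditioned quadratics with a common minimizer, for every cohort size and without variance reduction.

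## 1 Introduction

In FL (McMahan et al., 2017), a server repeatedly sends a model to a random cohort of clients and averages their updates. Momentum is attractive here because it needs no control variates, no full gradients and no knowledge of who sent each update.

Zaccone et al. (2025a) observed that classical momentum (Polyak, 1964) barely improves on FedAvg under heterogeneity and partial participation. Their GHBM replaces the last displacement of the model by its average displacement over $\tau$ rounds, with $\tau=1/C$. In LocalGHBM, each client uses the time since its own last participation as the window. Both methods work well under uniform sampling. The accompanying theorem assumes cyclic participation and treats a different update, which averages past gradients. It therefore leaves open whether a long window provably helps under random sampling, and how long it must be.

We show that the window controls a phase transition. Sampling feeds energy into the oscillations of a momentum method at a rate proportional to curvature. A long window creates friction that is also proportional to curvature. Acceleration depends on which of the two coefficients is larger.

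**Contributions.**

- We give a sharp acceleration criterion for a general class of momentum rules (Theorem 4.4), and a nearly sharp one beyond quadratics (Theorem 4.7).
- We establish the criterion for GHBM as implemented, with local steps (Theorem 4.5). We also prove that LocalGHBM accelerates at every participation rate once the population is large (Theorem 4.6).
- We show that *subtracting* a window average of past gradients yields an optimal method (Theorem 4.8). With cohorts of size $s$, it improves the best guarantees we know for momentum alone by a factor of up to $\sqrt s$.

## 2 Related works

**Momentum in FL.** Momentum has been applied at the server (Hsu et al., 2019) and inside local steps (Xu et al., 2021). Cheng et al. (2024) remove heterogeneity assumptions under full participation. Zaccone et al. (2025b) show that classical momentum remains affected by heterogeneity under cyclic participation. Our question concerns the condition number under random participation.

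**Acceleration with Stochastic Gradients.** Kidambi et al. (2018) and Liu & Belkin (2020) give least-squares examples on which heavy-ball and Nesterov momentum, respectively, do not accelerate. Jain et al. (2018) and Liu & Belkin (2020) design rules that do. These are the closest earlier results. Large batches also restore acceleration (Woodworth & Srebro, 2021; Bollapragada et al., 2022). Beyond quadratics, particular Nesterov-type rules accelerate under strong growth (Vaswani et al., 2019; Gupta et al., 2024), which follows from nonnegative gradient correlation (Hermant et al., 2025).

**Deterministic Limits of Momentum.** Heavy ball does not accelerate on general smooth strongly convex functions (Goujaud et al., 2023). Recent work studies other discretizations (Pasechnyuk-Vilensky & Takáč, 2026) and delayed gradients (Gürbüzbalaban et al., 2026). The obstruction studied here comes from sampling.

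**Techniques.** Testing mean-square stability through the energy of an impulse response goes back to Willems & Blankenship (1971). Related equations for stochastic momentum appear in Paquette & Paquette (2021) and, for general memory, in Yarotsky & Velikanov (2025). The lead plays the role of the gradient correction of Shi et al. (2022). Our non-quadratic proof uses the inequality between consecutive iterates familiar from Lessard et al. (2016).

## 3 Method

### 3.1 Setup

We minimize $f=\frac1n\sum_{i=1}^n f_i$. In round $t=0,1,\dots$ the server broadcasts $\theta^t$ to an independent, uniformly random set $S^t$ of $s<n$ clients. It receives $g_t=\frac1s\sum_{i\in S^t}\nabla f_i(\theta^t)$. Write
$$C=\frac sn,\qquad \nu=\frac{1-C}{C},\qquad x_t=\theta^t-\theta^*,\qquad v_t=\theta^{t+1}-\theta^t,\qquad \Delta=f(\theta^0)-f^*,$$
where $\theta^*$ minimizes $f$. For $t<0$ we set $\theta^t=\theta^0$ and $g_t=0$.

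### 3.2 Momentum Rules and Their Lead

A *momentum rule* is a recursion
$$v_t=\beta\sum_{k\ge1}a_kv_{t-k}-\eta\sum_{j\ge0}b_jg_{t-j},\tag{1}$$
where $a_k\ge0$, $a_1>0$ and $\sum a_k=\sum b_j=1$. A *tuning* is a choice of constants $\eta>0$ and $\beta\in[0,1]$.

We require $A(q)=\sum a_kq^k$ and $B(q)=\sum b_jq^j$ to be analytic on a fixed closed disc of radius greater than one. The real weights $b_j$ may depend on $\beta$, provided $B$ is continuous in $\beta$ in the supremum norm on that disc. The **lead** of the rule is
$$\ell=\frac{\sum_k k(k-1)a_k}{2\sum_k ka_k}-\sum_j jb_j\qquad\text{evaluated at }\beta=1.\tag{2}$$
Classical momentum has $A=q$ and $B=1$. Nesterov momentum, written in terms of the broadcast model, has $A=q$ and $B=1+\beta(1-q)$.

### 3.3 GHBM and LocalGHBM

A GHBM client starts at $y=\theta^t$ and takes $J$ steps
$$y\leftarrow y-\eta_l\nabla f_i(y)+\frac{\beta}{J}m_t,\qquad m_t=\frac{\theta^t-\theta^{t-\tau}}{\tau}.\tag{3}$$
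The server averages the results. For $J=1$ this is (1) with $a_1=\dots=a_\tau=1/\tau$ and $B=1$, so $\ell=(\tau-1)/3$.

LocalGHBM replaces $\tau$ by the time $\tau_i$ since client $i$ last participated. We initialize these times by drawing fictitious cohorts for negative rounds, so each $\tau_i$ is geometric with mean $1/C$. The mean weights are $a_k=\mathbb E[\mathbf 1\{k\le\tau_i\}/\tau_i]$, and their lead is
$$\ell=\frac{\mathbb E\tau_i^2-1}{3(\mathbb E\tau_i+1)}=\frac\nu2\cdot\frac{4+2C}{3+3C}>\frac\nu2.\tag{4}$$

### 3.4 Lead Momentum

Equation (2) shows that negative weights on past gradients also create lead. This suggests the following server rule, which we call **LeadM**:
$$v_t=\beta v_{t-1}-\eta(2g_t-\bar g_t),\qquad \bar g_{t+1}=\Big(1-\frac1\tau\Big)\bar g_t+\frac1\tau g_t,\qquad \bar g_0=0.\tag{5}$$
Its lead is $\tau$. Clients are stateless, communication equals that of FedAvg, and the server needs only the cohort average. In control terms, (5) is a lead compensator. Similar gradient differences occur in the PID optimizer (An et al., 2018) and in Adan (Xie et al., 2022). Our contribution is the tuning and its optimality.

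## 4 Theoretical Discussion

Table 1 lists the resulting thresholds. All proofs are in the appendix.

**Table 1: Acceleration on quadratics under uniform sampling.**

| Rule | Lead | Accelerates when |
|---|---|---|
| Classical momentum | $0$ | never |
| Momentum on the mean of the last $\tau$ gradients | $-\frac{\tau-1}2$ | never |
| Nesterov momentum | $1$ | $C>\frac13$ |
| GHBM, one local step | $\frac{\tau-1}3$ | $\tau>\frac3{2C}-\frac12$ |
| GHBM, $J$ local steps | $\frac{\tau-1}3+\frac{J-1}{2J}$ | $\tau>\frac3{2C}-2+\frac3{2J}$ |
| LocalGHBM, one local step, large $n$ | see (4) | every $C<1$ |

### 4.1 Assumptions

**Assumption 4.1 (Quadratic clients).** Each loss is $f_i(\theta)=f_i^*+\frac12\|\theta-\theta_i^*\|_{H_i}^2$, where $\|x\|_P^2=x^\top Px$ and $0\preceq H_i\preceq LI$. The mean Hessian $H$ satisfies $\mu I\preceq H\preceq L_fI$ with $\mu>0$.

We put $\kappa=L_f/\mu$. The $H_i$ need not commute or resemble one another. Following Li et al. (2020), we measure disagreement between minimizers by $\Gamma=f^*-\frac1n\sum f_i^*$. It vanishes when one model fits all clients.

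**Assumption 4.2 (Non-conflicting clients).** The function $f$ is $\mu$-strongly convex with $L_f$-Lipschitz gradient, and $\sum_{i\ne j}\langle\nabla f_i(\theta),\nabla f_j(\theta)\rangle\ge0$ for all $\theta$.

Theorem 4.7 uses Assumption 4.2. All other results use Assumption 4.1.

Let $\bar\theta^T=\frac1T\sum_{t=T}^{2T-1}\theta^t$. A tuned rule has **time scale** $N$ if, for all $T\ge N$,
$$\mathbb E f(\bar\theta^T)-f^*\le K\Big(Ne^{-T/N}\Delta+\frac{\Gamma}{CT}\Big),\tag{6}$$
and the same bound holds for $\theta^T$ when $\Gamma=0$. Unless stated otherwise, $K$ denotes a constant that depends only on the rule and on $C$. Its value may change between occurrences.

### 4.2 Sampling Noise and Friction

Let $H_S=\frac1s\sum_{i\in S}H_i$ and $\xi_S=\frac1s\sum_{i\in S}\nabla f_i(\theta^*)$, so that $g_t=H_{S^t}x_t+\xi_{S^t}$.

**Lemma 4.3 (Sampling noise).** For every $x$,
$$\mathbb E\|(H_S-H)x\|_{H^{-1}}^2\le\nu\|x\|_H^2,\qquad \mathbb E\|(H_S-H)x\|^2\le\frac Ls\|x\|_H^2.$$
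Moreover, $\mathbb E\|\xi_S\|_{H^{-1}}^2\le2\Gamma/C$ and $\mathbb E\|\xi_S\|^2\le2L\Gamma/s$.

The first inequality is an equality when clients act on orthogonal subspaces.

The mechanism is as follows. For small $\eta$ and $\beta$ near one, a rule behaves in a direction of curvature $h$ like classical momentum with friction proportional to $1-\beta+\ell\eta h$. Mean-square stability requires this quantity to exceed $\nu\eta h/2$. If $\ell<\nu/2$, this forces $1-\beta\gtrsim\eta L_f$. The effective step $\eta/(1-\beta)$ is then of order at most $1/L_f$, as it is without momentum.

### 4.3 Convergence Guarantees

**Theorem 4.4 (Acceleration threshold).** Fix a momentum rule and $C<1$.

1. If $\ell>\nu/2$, there is $\eta_0>0$, depending only on the rule and $C$, such that the tuning
$$\eta=\eta_0/L_f,\qquad 1-\beta=\sqrt{\eta\mu}\tag{7}$$
has time scale $K\sqrt\kappa$.
2. If $\ell<\nu/2$, then for every $n,s$ with $s/n=C$ and every $\kappa\ge2$ there is one instance, with $\Gamma=0$, on which every tuning fails in one of two ways. Either $\mathbb Ef(\theta^t)$ is unbounded, or $\mathbb Ef(\theta^t)-f^*\ge\Delta/8$ for all $t\le\kappa/K$.

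**Theorem 4.5 (GHBM with local steps).** Let $\Gamma=0$. Consider (3) with $\eta_l\le1/L$, and put $\ell=\frac{\tau-1}3+\frac{J-1}{2J}$.

1. If $\ell>\nu/2$, some tuning has time scale $K\sqrt{L/\mu}$.
2. If $\ell<\nu/2$, part 2 of Theorem 4.4 holds, with $K$ also depending on $n$.

One can always take $L\le nL_f$. For fixed $n$, Theorem 4.5 is therefore again a dichotomy between $\sqrt\kappa$ and $\kappa$.

**Theorem 4.6 (LocalGHBM).** Let $\Gamma=0$, $J=1$, $T\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\log(4nT/\delta)$. For every $C<1$ there are $\eta_0$ and $K$ with the following property. If $n\ge K\sqrt\kappa\,\Lambda^3$, then LocalGHBM with tuning (7) satisfies, with probability at least $1-\delta$,
$$f(\theta^T)-f^*\le\frac{K\sqrt\kappa}{\delta}\exp\Big(-\frac{T}{K(\sqrt\kappa+\Lambda)}\Big)\Delta.$$

**Theorem 4.7 (Beyond quadratics).** Under Assumption 4.2, let a momentum rule have $\ell>\frac{1+\nu}2=\frac1{2C}$. With tuning (7) and small enough $\eta_0$,
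$$\sum_{t\ge0}\big(\mathbb Ef(\theta^t)-f^*\big)\le K\sqrt\kappa\,\Delta.$$
Restarting from the average iterate every $\lceil2K\sqrt\kappa\rceil$ rounds therefore halves the expected gap each time.

The instance in Theorem 4.4(2) satisfies Assumption 4.2. On this class, GHBM with $J=1$ thus fails for $\tau<\frac3{2C}-\frac12$ and accelerates for $\tau>\frac3{2C}+1$.

The last result makes the dependence on participation explicit.

**Theorem 4.8 (An optimal rule).** Put
$$N_*=\sqrt\kappa+\frac1s\sqrt{\frac{nL}{\mu}}+\frac ns.$$

1. There is an absolute constant $K_0$ such that LeadM with
$$\tau=\frac{K_0}C,\qquad \eta=\min\Big\{\frac1{K_0L_f},\frac{s}{K_0\tau L},\frac1{16\tau^2\mu}\Big\},\qquad 1-\beta=\sqrt{\eta\mu}$$
has time scale $O(N_*)$. All constants, including the one in (6), are absolute.
2. Suppose $\max\{4n\mu,L_f\}\le L\le nL_f$. Consider any method whose broadcasts and output lie in $\theta^0$ plus the span of the individual client gradients at earlier broadcasts. For every $T$, some instance with $\Gamma=0$ leaves it an expected gap of at least $\frac{\Delta}{2\kappa}e^{-15T/N_*}$ after $T$ rounds.

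**Discussion.** At $C=0.1$, GHBM accelerates on quadratics exactly for $\tau\ge15$ when $J=1$, and for $\tau\ge14$ when $J\ge2$. LocalGHBM has mean window $10$, but the variance of its windows supplies the missing lead. These statements concern the best tuning as $\kappa$ grows. They do not conflict with the neural network experiments of Zaccone et al. (2025a), which fix $\beta=0.9$ for GHBM.

Server-side rules also allow local training when $\Gamma=0$. Taking $J$ plain local steps with $\eta_l\le1/L$ replaces $H_i$ by the positive semidefinite matrix $I-(I-\eta_lH_i)^J$. The upper bounds of Theorems 4.4 and 4.8 apply to these matrices.

**Comparison with Accelerated SGD.** Table 2 compares time scales for $\Gamma=0$. The bound of Liu & Belkin (2020) has an intermediate regime in which larger cohorts help only through $\sqrt s$. LeadM removes that regime. For example, take $L=L_f$, $s=\sqrt n$ and $\kappa=n^{3/2}$. The first two rows then give order $n$, while LeadM gives $n^{3/4}$.

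**Table 2: Time scales, up to constants.**

| Method | Time scale | Full gradients? |
|---|---|---|
| Woodworth & Srebro (2021) | $\sqrt{L/\mu}+L/(\mu s)$ | no |
| Jain et al. (2018); Liu & Belkin (2020) | $\sqrt{(\kappa+L/(\mu s))\,n/s}$ | no |
| Katyusha (Allen-Zhu, 2018) | $N_*$ | yes |
| **LeadM** | $N_*$ | **no** |

**Comparison with Variance Reduction.** Katyusha applies to general convex losses and converges linearly for every $\Gamma$. LeadM matches its time scale on quadratics from cohort averages alone, but retains the term $\Gamma/(CT)$.

## 5 Conclusions

Under uniform sampling, acceleration on quadratics is decided by comparing the lead of a rule with $(1-C)/(2C)$. This separates GHBM from classical momentum, shows why random windows help, and yields an optimal rule with the communication cost of FedAvg. The negative results concern expected loss under constant tunings. We leave open the equality case, the exact threshold beyond quadratics, and the FedHBM variant of Zaccone et al. (2025a).

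## A Proofs

### A.1 Preliminaries

We identify a sequence with its power series in $q$. For a scalar series $F$, write
$$\|F\|_r^2=\sum_tF_t^2r^{2t},\qquad |F|_r=\sup_{|q|\le r}|F(q)|.$$
By Parseval's identity, $\|F\|_r^2$ is the mean of $|F|^2$ on the circle $|q|=r$ when $F$ is analytic on that disc.

Under Assumption 4.1, $w_t=g_t-Hx_t$ is a martingale difference sequence. Along an eigenvector of $H$ with eigenvalue $h$, put $\lambda=\eta h$. Since $qv=(1-q)x-x_0$, recursion (1) gives
$$x=Ux_0-h^{-1}\Phi w,\qquad U=\frac{1-\beta A}{\chi},\qquad \Phi=\frac{\lambda qB}{\chi}=1-(1-q)U,\tag{8}$$
where $\chi=(1-q)(1-\beta A)+\lambda qB$.

For a finite horizon $T$, let $[z]_P^2=\sum_{t\le T}r^{2t}\mathbb E\|z_t\|_P^2$. Multiplying $z$ by $F$ increases this norm by a factor of at most $|F|_r$. If $z$ is a martingale difference sequence, orthogonality gives the factor $\|F\|_r$ instead. For $P=H^{\pm1}$, the series $F$ may depend on the eigenvalue, and we take the largest factor.

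### A.2 Technical Lemmas

**Lemma A.1 (Classical momentum).** Let $p(q)=(1-q)^2+dq(1-q)+uq$. Suppose $0<d,u\le\varepsilon$ and $0\le r-1\le\varepsilon\min\{d,u/d\}$, where $\varepsilon$ is below a small absolute constant. Then $p$ has no zero in $|q|\le r$, and
$$\Big\|\frac up\Big\|_r^2=(1+O(\varepsilon))\frac u{2d},\qquad \Big\|\frac{1-q}p\Big\|_r^2=O\Big(\frac1d\Big),$$
$$\Big|\frac up\Big|_r=O\Big(1+\frac{\sqrt u}d\Big),\qquad \Big|\frac{1-q}p\Big|_r=O\Big(\frac1d\Big).$$

*Proof.* First let $r=1$. We have $p=1-(2-d-u)q+(1-d)q^2$, with $|1-d|<1$ and $p(\pm1)>0$. Its zeros therefore lie outside the closed unit disc. The Yule–Walker equations give
$$\|1/p\|_1^2=\frac{2-d}{du(4-2d-u)},\qquad \|(1-q)/p\|_1^2=\frac2{d(4-2d-u)}.$$
For $q=e^{i\phi}$,
$$p(q)/q=u-(1-d/2)|1-q|^2-id\sin\phi.$$
Use the imaginary part for $|\phi|\le\pi/2$ and the real part otherwise. This gives $|p|\ge d|1-q|/2$. Also, $|p|\ge u/2$ when $|1-q|^2\le u/2$. Both supremum bounds follow.

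Now let $r=1+\rho$. Then $\rho\le\varepsilon d$, $\rho d\le\varepsilon u$ and $\rho^2\le\varepsilon^2u$. The polynomial $p(rq)$ has the same form as $p$, with parameters
$$1-r^2(1-d)=(1+O(\varepsilon))d,\qquad p(r)=(1+O(\varepsilon))u.$$
Apply the first case, using $|1-rq|\le|1-q|+\rho$ on $|q|=1$. ∎

**Lemma A.2 (Reduction to classical momentum).** Fix $A$ and let $M=A'(1)$. Consider the limit in which $\beta\to1$ with $\beta\le1$, $\lambda\downarrow0$, and $B$ converges uniformly to its value at $\beta=1$, always with $B(1)=1$. On a fixed disc of radius greater than one, the following hold.

(a) $1-\beta A=(1-(1-\gamma)q)\tilde E$ and $\chi=pE$, with $p$ of the form in Lemma A.1. Both $E$ and $\tilde E$ converge uniformly to the zero-free function $E_0=(1-A)/(1-q)$. Moreover,
$$\gamma=(1+o(1))\frac{1-\beta}M,\qquad u=(1+o(1))\frac\lambda M,\qquad d=\frac{1-\beta+\ell\lambda}M+o(1-\beta+\lambda).$$

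(b) If $d>0$ and $0\le r-1=o(\min\{d,u/d\})$, then
$$\|\Phi\|_r^2=(1+o(1))\frac u{2d},\qquad \|U\|_r^2\le\frac Kd\Big(1+\frac{(1-\beta)^2}u\Big),$$
$$|\Phi|_r\le K\Big(1+\frac{\sqrt u}d\Big),\qquad |(1-q)\Phi|_r\le K\frac ud.$$

*Proof.* (a) Since $a_k\ge0$ and $a_1>0$, the only zero of $1-A$ in the closed unit disc is the simple zero at $1$. The same holds on a slightly larger disc. By Hurwitz's theorem, $1-\beta A$ has exactly one zero there and $\chi$ has exactly two, all tending to $1$. Factor them out as real polynomials with constant term one. The quotients converge to $E_0$ on the boundary, and hence on the disc.

Evaluation at $1$ gives $1-\beta=\gamma\tilde E(1)$ and $\lambda=uE(1)$. Differentiating $\chi=pE$ at $1$ gives
$$dE(1)=1-\beta+\lambda\Big(\frac{E'(1)}{E(1)}-B'(1)\Big).$$
Finally, $E_0(1)=M$ and $E_0'(1)=A''(1)/2$, so the bracket tends to $\ell$.

(b) Write $\Phi=(u/p)F$ with $F=qBE(1)/E$. Then $F(1)=1$ and $|F(q)-1|\le K|1-q|$. Lemma A.1 gives
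$$\|\Phi-u/p\|_r\le Ku/\sqrt d=o\big(\sqrt{u/d}\big),$$
as well as both supremum bounds. For $U$, use $|1-\beta A|\le1-\beta+K|1-q|$. ∎

### A.3 Proofs of Main Lemmas

**Proof of Lemma 4.3.** Since $0\preceq H_S\preceq H/C$, we have $H_SH^{-1}H_S\preceq H_S/C$. Taking expectations and subtracting $H$ proves the first bound.

The variance of a cohort mean is at most $1/s$ times the population second moment. Together with $H_i^2\preceq LH_i$, this proves both Euclidean bounds.

For any $z$, Cauchy–Schwarz gives
$$\langle\xi_S,z\rangle^2\le\|z\|_{H_S}^2\cdot\frac1s\sum_{i\in S}\|\theta^*-\theta_i^*\|_{H_i}^2.$$
Maximize over $\|z\|_H\le1$ and take expectations to obtain the remaining bound. ∎

**Lemma A.3 (From response bounds to convergence).** Let $1<r\le2$. Suppose that for every eigenvalue $h$ of $H$,
$$\|\Phi\|_r^2\le k_0+k_1h,\qquad \|U\|_r^2\le N_0,$$
where $k_0,k_1\ge0$ and $\vartheta=k_0\nu+k_1L/s<1$. Then the rule has time scale $\max\{N_0,1/(r-1)\}$, with constant $18/(1-\vartheta)$ in (6).

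*Proof.* By linearity, $x$ is the sum of a process with $\xi=0$ and a process with $x_0=0$.

For the first process, (8), orthogonality and Lemma 4.3 give
$$[x]_H^2\le N_0\|x_0\|_H^2+k_0[w]_{H^{-1}}^2+k_1[w]_I^2\le2N_0\Delta+\vartheta[x]_H^2.$$
Hence $\mathbb E\|x_t\|_H^2\le2N_0r^{-2t}\Delta/(1-\vartheta)$. By convexity, the tail average obeys this bound with $t=T$.

For the second process, $\mathbb Ex_t=0$, so
$$\mathbb Ew_tw_t^\top=\mathbb E\big[(H_S-H)\,\mathbb E[x_tx_t^\top]\,(H_S-H)\big]+\mathbb E\xi_S\xi_S^\top.$$
By (8), $\mathbb Ex_tx_t^\top=\sum_{j=1}^t\Psi_j\,\mathbb E[w_{t-j}w_{t-j}^\top]\,\Psi_j$ for fixed symmetric matrices $\Psi_j$. By induction, both covariances are nondecreasing in $t$. Therefore $X_t=\mathbb E\|x_t\|_H^2$ satisfies
$$X_t\le k_0\mathbb E\|w_t\|_{H^{-1}}^2+k_1\mathbb E\|w_t\|^2\le\vartheta X_t+2\Gamma\Big(\frac{k_0}C+\frac{k_1L}s\Big).$$
Using $\nu\le1/C$, we obtain
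$$\mathbb E\|w_t\|_{H^{-1}}^2\le\nu X_t+\frac{2\Gamma}C\le\frac{2\Gamma}{C(1-\vartheta)}.$$

Averaging $T$ consecutive iterates replaces $\Phi$ by
$$\Phi\,\frac{1-q^T}{T(1-q)}=\frac{1-q^T}{T(1-q)}-\frac{(1-q^T)U}T.$$
For $T\ge N_0$, this series has $\|\cdot\|_1$ at most $T^{-1/2}+2\sqrt{N_0}/T\le3/\sqrt T$. Using monotonicity again, the tail average of the second process has expected squared $H$-norm at most $18\Gamma/(CT(1-\vartheta))$.

Combine the two processes with $\frac12\|y+z\|_H^2\le\|y\|_H^2+\|z\|_H^2$ and $r^{-2T}\le e^{-(r-1)T}$. ∎

### A.4 Convergence Proofs

#### Proof of Theorem 4.4

*Part 1.* Use (7) and set $r-1=\eta_0(1-\beta)$. As $\eta_0\to0$, Lemma A.2 applies uniformly over $\kappa\ge1$ and $h\in[\mu,L_f]$.

Since $\ell>0$, we have $d\asymp1-\beta+\lambda$. Also $u\asymp\lambda\ge(1-\beta)^2$. Thus $\min\{d,u/d\}\gtrsim1-\beta$, and part (b) of that lemma gives
$$\|\Phi\|_r^2\le\frac{1+o(1)}{2\ell}.$$
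Fix $\eta_0$ small enough. Then, for some constant $\vartheta<1$,
$$\nu\|\Phi\|_r^2\le\vartheta,\qquad \|U\|_r^2\le K\sqrt\kappa,\qquad |\Phi|_r\le K\kappa^{1/4},\qquad |(1-q)\Phi|_r\le K.\tag{9}$$
The third bound uses $1-\beta+\lambda\ge2\sqrt{(1-\beta)\lambda}$. Apply Lemma A.3 with $k_1=0$.

*Part 2.* Take $\mu=1$. Give each client its own block of coordinates, one for each $h\in\{1,2,4,\dots,2^{\lfloor\log_2\kappa\rfloor},\kappa\}$. On that coordinate the owner has curvature $nh$, and all other clients have curvature zero. All clients are minimized at the origin. Choose every coordinate of $x_0$ nonzero, with at least half of $\Delta$ on the coordinates with $h=1$.

On a coordinate owned by client $i$, we have $g_t=(h/C)\mathbf 1\{i\in S^t\}x_t$. Hence $\mathbb Ew_t^2=\nu h^2\mathbb Ex_t^2$, and (8) gives
$$\mathbb Ex_t^2=U_t^2x_0^2+\nu\sum_{k<t}\Phi_{t-k}^2\,\mathbb Ex_k^2.\tag{10}$$
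This sequence is unbounded in each of two cases.

- *The function $\chi$ has a zero in $|q|<1$.* Then $U$ has a pole there, because $1-\beta A$ does not vanish in that disc.
- *We have $\nu\|\Phi\|_1^2>1$, possibly infinite.* Then $\nu\|\Phi\|_r^2>1$ for some $r<1$. Since $U_0=1$, equation (10) forces $\sum_tr^{2t}\mathbb Ex_t^2=\infty$.

We claim that, for some $K_1$, the expected loss is unbounded whenever $\kappa\ge K_1$ and $\eta\kappa\ge K_1(1-\beta)$. Suppose not. Then there is a sequence of tunings with bounded loss, $\kappa\to\infty$ and $(1-\beta)/(\eta\kappa)\to0$. Pass to a subsequence on which $\beta$ converges.

The numbers $\eta\kappa$ are bounded. Otherwise, for $h=\kappa$, the function $\chi/\lambda$ would converge along a subsequence to $qB$. Hurwitz's theorem would then give a zero of $\chi$ near the origin. It follows that $\beta\to1$ and $\eta\to0$.

Choose $h$ so that $\lambda=\eta h$ is within a factor two of
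$$\max\big\{\eta,\sqrt{\eta\kappa(1-\beta)}\big\}\in[\eta,\eta\kappa].$$
Then $\lambda\to0$ and $(1-\beta)/\lambda\to0$. Lemma A.2 gives $d/u\to\ell<\nu/2$.

If $d\le0$, then $p$ has a zero in the closed unit disc near $1$. This zero is a pole of $\Phi$, so $\|\Phi\|_1=\infty$. If $d>0$, then eventually
$$\nu\|\Phi\|_1^2=(1+o(1))\frac{\nu u}{2d}>1.$$
Both cases contradict bounded loss, which proves the claim.

It remains to treat $\eta\kappa<K_1(1-\beta)$. The coefficients of $1/(1-\beta A)$ are nonnegative and sum to $1/(1-\beta)$. On a coordinate with $h=1$, recursion (1) therefore gives
$$|\mathbb Ex_{t+1}-\mathbb Ex_t|\le\frac{\eta\sum_j|b_j|}{1-\beta}\max_{k\le t}|\mathbb Ex_k|\le\frac K\kappa\max_{k\le t}|\mathbb Ex_k|.$$
After enlarging $K$, we have $|\mathbb Ex_t|\ge|x_0|/2$ for $t\le\kappa/K$. The expected gap is then at least $\Delta/8$. The case $\kappa<K_1$ is trivial once $K\ge K_1$. ∎

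#### Proof of Theorem 4.5

Put $\eta=J\eta_l$ and $\omega=(J-1)/(2J)$. Unrolling (3) gives $v_t=\beta m_t-\eta g_t$, where now $g_t=\tilde H_{S^t}x_t+\beta R_{S^t}m_t$ and
$$\eta\tilde H_i=I-(I-\eta_lH_i)^J,\qquad \eta R_i=I-\frac1J\sum_{j<J}(I-\eta_lH_i)^j.$$

*Part 1.* Let $\eta L=\eta_0$ be small. The mean $\tilde H$ has spectrum in $[\mu/2,L]$, and we use (7) with these bounds. Taylor expansion in each $H_i$ gives
$$R_i=\omega\tilde H_i+D_i,\qquad -K\eta_0\tilde H_i\preceq D_i\preceq K\eta_0\tilde H_i.$$
Thus $\|D_Sz\|_{\tilde H^{-1}}\le K\eta_0\|z\|_{\tilde H}$ for every cohort. The same holds for the population mean $\bar D$.

Define $x'=x+\beta\omega m$. As power series,
$$m=\frac Aq\big((1-q)x-x_0\big),\qquad x'=Bx-\beta\omega\frac Aqx_0,\qquad B=1+\beta\omega\frac{1-q^\tau}\tau.$$
Hence $x'$ follows (1) with this $B$, whose lead is the $\ell$ of the theorem. Since $\omega<1/2$, the function $1/B$ is bounded on $|q|\le r$ for $r$ near one. Writing $X=[x']_{\tilde H}$, we obtain
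$$[x]_{\tilde H}+[m]_{\tilde H}\le K(X+\|x_0\|_{\tilde H}).$$

Now $g=\tilde Hx'+w+\beta\bar Dm$, where $w$ is a martingale difference sequence. By Lemma 4.3,
$$[w]_{\tilde H^{-1}}\le\sqrt\nu X+K\eta_0[m]_{\tilde H}.$$
Insert $w+\beta\bar Dm$ in (8). The factor $1-q$ in $m$ commutes with the constant matrix $\bar D$, so the last bound in (9) controls that term. We get
$$X\le\big(\max_h\|U\|_r+K\big)\|x_0\|_{\tilde H}+(\sqrt\vartheta+K\eta_0)X.$$
Here $K$ and $\vartheta$ are independent of small $\eta_0$. Choose $\eta_0$ so that $\sqrt\vartheta+K\eta_0<1$. Then $[x]_{\tilde H}^2\le K\sqrt{L/\mu}\,\Delta$. Since $H/2\preceq\tilde H\preceq H$, the claim follows.

*Part 2.* Use the instance from Theorem 4.4, where $L=n\kappa$. On each coordinate the owner has $\tilde H_i=n\tilde h$ and $R_i=\omega_hn\tilde h$, with $\tilde h\in[h/J,h]$ and $\omega_h\in[0,1]$. Moreover, $\omega_h\to\omega$ as $\eta nh\to0$.

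Thus $x'=x+\beta\omega_hm$ satisfies (10) exactly, with $\lambda=\eta\tilde h$ and with $\omega_h$ in the definition of $B$. Lemma A.2 allows this variation of $B$, and $\eta\kappa\le J/n$ is automatically bounded. The divergence argument therefore applies to $x'$.

Since $|x'_t|\le|x_t|+|x_t-x_{t-\tau}|$, unboundedness of $\mathbb E(x_t')^2$ implies that of $\mathbb Ex_t^2$. The same inequality for the means proves the slow case, with an extra factor of three. ∎

#### Proof of Theorem 4.6

The realized weights in round $t$ are $a_{t,k}=\frac1s\sum_{i\in S^t}\mathbf 1\{k\le\tau_i\}/\tau_i$. Let $\bar a_{t,k}=\sum_{j\ge k}a_{t,j}$, and let $\bar a_k$ be its mean.

*Step 1: the weights concentrate.* Let $Z_{t,j}$ count the members of $S^t$ absent from the preceding $j$ cohorts. Put $j_0=\lceil\Lambda/C\rceil$. Then
$$\Pr(Z_{t,j_0}>0)\le se^{-\Lambda}\le\frac{\delta}{4T}.$$
Given $Z_{t,j}$, the variable $Z_{t,j+1}$ is hypergeometric with mean $(1-C)Z_{t,j}$. By Hoeffding's inequality, it deviates by more than $\sqrt{s\Lambda}$ with probability at most $2e^{-2\Lambda}$.

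Take a union bound over $t<T$ and $j<j_0$. With probability at least $1-\delta/2$, all windows are at most $j_0$ and
$$|Z_{t,j}/s-(1-C)^j|\le\sqrt{\Lambda/s}\,/C\qquad\text{for all }t<T\text{ and all }j.$$
The number $\bar a_{t,k}$ is a cohort average of $(1-(k-1)/\tau_i)_+$, a monotone function of $\tau_i$ with values in $[0,1]$. On this event, therefore,
$$|\bar a_{t,k}-\bar a_k|\le\epsilon_k:=\begin{cases}K\sqrt{\Lambda/n},&k\le j_0,\\(1-C)^{k-1},&k>j_0.\end{cases}\tag{11}$$
Set $r-1=\min\{\eta_0(1-\beta),C/(2\Lambda)\}$. Then $\epsilon:=\sum_k\epsilon_kr^k\le K\Lambda^{3/2}/\sqrt n$.

Modify the algorithm to use the mean weights in any round where (11) fails. The modified process agrees with LocalGHBM up to $\theta^T$ with probability at least $1-\delta/2$. Its noise $w$ is still a martingale difference sequence.

*Step 2: the error is small.* The modified process satisfies $(1-\beta A)v=-\eta g+z$. Both sets of weights sum to one, so summation by parts gives
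$$z_t=\beta\sum_{k\ge2}(\bar a_{t,k}-\bar a_k)(v_{t-k}-v_{t-k+1}).$$
Hence $[z]_{H^{-1}}\le\epsilon[(1-q)v]_{H^{-1}}$.

For small $\eta_0$ we have $r-1\le\gamma/2$, so Lemma A.2(a) gives $|(1-q)/(1-\beta A)|_r\le K$. Put $X=[x]_H$. Lemma 4.3 gives $[g]_{H^{-1}}\le\sqrt{1+\nu}\,X$. Consequently,
$$[z]_{H^{-1}}\le K\epsilon\big(\eta X+[z]_{H^{-1}}\big).$$
For small $\epsilon$, this yields $[z]_{H^{-1}}\le K\epsilon\eta X$.

*Step 3: conclusion.* By (4), the mean weights satisfy (9). Apply (8) with $w-z/\eta$ in place of $w$:
$$X\le K\kappa^{1/4}\|x_0\|_H+\big(\sqrt\vartheta+K\kappa^{1/4}\epsilon\big)X.$$
The assumption on $n$ makes the last coefficient at most $(1+\sqrt\vartheta)/2$. Thus $\mathbb E\|x_T\|_H^2\le K\sqrt\kappa\,r^{-2T}\Delta$. Markov's inequality at level $\delta/2$ finishes the proof. ∎

#### Proof of Theorem 4.7

Write $\nabla_t=\nabla f(\theta^t)$ and $\delta_t=\mathbb Ef(\theta^t)-f^*$. Assumption 4.2 bounds the population variance of the gradients by $(n-1)\|\nabla f\|^2$. Sampling without replacement multiplies this by $\frac{n-s}{s(n-1)}$. Hence
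$$\mathbb E\|g_t\|^2\le(1+\nu)\mathbb E\|\nabla_t\|^2.$$

*Step 1: an auxiliary sequence.* Put $\beta'=1-\gamma$, with $\gamma$ from Lemma A.2(a). Separating the pole at $1/\beta'$ gives
$$\frac{\eta B}{1-\beta A}=\alpha\Big(\frac1{1-\beta'q}+F(q)\Big),\qquad \alpha=\eta\,\frac{B(1/\beta')}{\tilde E(1/\beta')}.$$
As $\eta_0\to0$, we have $\alpha=(1+o(1))\eta/M$. Also, $F$ converges uniformly on a disc of radius greater than one, and $F(1)\to E_0'(1)/E_0(1)-B'(1)=\ell$.

Define $V_0=0$ and $V_{t+1}=\beta'V_t-\alpha g_t$. Then $v_t=V_{t+1}-\alpha(Fg)_t$. With $\bar F_k=\sum_{j\ge k}F_j$, set
$$\zeta_t=\beta'V_t+\gamma x_t-\gamma\alpha\sum_{k\ge1}\bar F_kg_{t-k}.$$
Direct substitution gives
$$\zeta_{t+1}=\zeta_t-\alpha'g_t,\qquad \zeta_t=\beta'v_{t-1}+\gamma x_t+\alpha\sum_{k\ge1}G_kg_{t-k},\tag{12}$$
where $\alpha'=\alpha(1+\gamma F(1))$ and $G_k=\beta'F_{k-1}-\gamma\bar F_k$. In particular, $\sum G_k\to\ell$ and $\sum k^2|G_k|\le K$.

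*Step 2: summation.* Put
$$X^2=\sum_{t=0}^T\mathbb E\|\nabla_t\|^2,\qquad D^2=\sum_{t=1}^T\mathbb E\|\nabla_t-\nabla_{t-1}\|^2.$$
Expanding $\|\zeta_{t+1}\|^2$ and summing yields
$$\sum_{t\le T}\mathbb E\langle\nabla_t,\zeta_t\rangle\le\frac{\gamma^2\|x_0\|^2}{2\alpha'}+\frac{\alpha'(1+\nu)}2X^2.\tag{13}$$
We bound the left side using the three terms of $\zeta_t$ in (12). Smoothness and convexity give
$$\sum_{t\le T}\mathbb E\langle\nabla_t,v_{t-1}\rangle\ge\delta_T-\Delta+\frac{D^2}{2L_f},\qquad \mathbb E\langle\nabla_t,x_t\rangle\ge\delta_t.$$
For the third term, unbiasedness gives
$$\mathbb E\langle\nabla_{t+k},g_t\rangle=\mathbb E\|\nabla_t\|^2+\mathbb E\langle\nabla_{t+k}-\nabla_t,g_t\rangle.$$
The last $k$ summands of $X^2$ total at most $2k\mathbb E\|\nabla_T\|^2+2k^2D^2$, and $\mathbb E\|\nabla_T\|^2\le2L_f\delta_T$. Cauchy–Schwarz therefore gives
$$\Big|\sum_{t\le T-k}\mathbb E\langle\nabla_{t+k},g_t\rangle-X^2\Big|\le Kk^2(XD+D^2+L_f\delta_T).$$

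Insert these bounds in (13):
$$\gamma\sum_{t\le T}\delta_t+\beta'\Big(\delta_T+\frac{D^2}{2L_f}\Big)+\alpha\Big(\ell-\frac{1+\nu}2-o(1)\Big)X^2\le\Delta+\frac{\gamma^2\|x_0\|^2}{2\alpha'}+K\alpha(XD+D^2+L_f\delta_T).$$
The margin $\ell-(1+\nu)/2$ is positive, and $\alpha L_f=O(\eta_0)$. For small $\eta_0$, Young's inequality absorbs the last term into the left side.

Finally, $\gamma^2\le K\alpha'\mu$ and $\mu\|x_0\|^2\le2\Delta$. Hence $\gamma\sum_{t\le T}\delta_t\le K\Delta$, and $1/\gamma\le K\sqrt\kappa$. The restart statement follows from Jensen's inequality. ∎

#### Proof of Theorem 4.8

*Part 1.* Put $\pi=1/\tau$, $\gamma=1-\beta$ and $y=1/q-1$. The tuning gives $\pi,\lambda\le1/K_0$, $\gamma\le\pi/4$ and $\lambda\ge\gamma^2$. For LeadM, $A=q$ and $B=(2y+\pi)/(y+\pi)$. Thus
$$\chi=\frac{q^2P(y)}{y+\pi},\qquad P(y)=y(y+\gamma)(y+\pi)+\lambda(1+y)(2y+\pi).$$
Since $P(-\pi)<0<P(-\pi/2)$, there is a root $-\pi'$ with $\pi'\in(\pi/2,\pi)$. Write
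$$P(y)=(y+\pi')\big(y^2+dy+u(1+y)\big).$$
The quadratic factor equals $p(q)/q^2$. Evaluating at $y=0$, $y=-1$ and $y=-\pi'$ gives
$$u=\lambda\frac\pi{\pi'},\qquad d=\gamma+\frac{1-\gamma}{1-\pi'}(\pi-\pi'),\qquad \pi'(\pi'-\gamma)(\pi-\pi')=\lambda(1-\pi')(2\pi'-\pi).$$
The last identity implies $\pi-\pi'\le8\lambda/\pi$. If $\pi-\pi'\le\pi/4$, it also implies $\pi-\pi'\ge\lambda/(4\pi)$. Therefore, with absolute constants,
$$u\asymp\lambda,\qquad d\asymp\gamma+\min\{\pi,\lambda/\pi\},\qquad \min\{d,u/d\}\gtrsim\gamma.$$

Take $r-1=c\gamma$ for a small absolute $c$. Lemma A.1 applies when $K_0$ is large. On $|q|\le r$ we have
$$|y+\pi'|\ge\frac1r-(1-\pi')\ge\frac\pi4.$$
So the second factor in each of
$$\Phi=\frac{\lambda q}p\cdot\frac{2y+\pi}{y+\pi'},\qquad U=\frac{1-\beta q}p\cdot\frac{y+\pi}{y+\pi'}$$
is bounded by $6$. It follows that
$$\|\Phi\|_r^2\le K\frac ud\le K\Big(\frac1\tau+\tau\eta h\Big),\qquad \|U\|_r^2\le\frac Kd\Big(1+\frac{\gamma^2}u\Big)\le\frac K\gamma,$$
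where $K$ is absolute and independent of $K_0$.

In Lemma A.3 this gives
$$\vartheta\le K\Big(\frac\nu\tau+\frac{\tau\eta L}s\Big)\le\frac{2K}{K_0}\le\frac12$$
for large $K_0$. The time scale is $O(1/\gamma)=O(N_*)$.

*Part 2.* We use the quadratic of Nesterov (2004, Theorem 2.1.13), truncated to a sufficiently large dimension. For a given condition number $Q$, its Hessian is tridiagonal and its gradient at zero is supported on the first coordinate. For $k\le T$, any point supported on the first $k$ coordinates has squared distance to the minimizer at least
$$\frac12\Big(\frac{\sqrt Q-1}{\sqrt Q+1}\Big)^{2k}$$
times the squared distance from the origin to the minimizer. For $Q\ge4$, this factor is at least $\frac12e^{-5k/\sqrt Q}$. We start at $\theta^0=0$.

First, give all clients this function with spectrum in $[\mu,L_f]$. Each round adds at most one coordinate, so the factor is at least $\frac12e^{-5T/\sqrt\kappa}$.

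Second, as in Lan & Zhou (2018), give each client a copy on its own block, with spectrum in $[n\mu,L]$. The mean Hessian has spectrum in $[\mu,L/n]\subseteq[\mu,L_f]$, and $\Gamma=0$. A block gains a coordinate only when its owner participates, which happens $CT$ times in expectation. By Jensen's inequality, the expected factor is at least
$$\frac12\exp\Big(-\frac{5sT}{\sqrt{nL/\mu}}\Big).$$

Since $L\ge4n\mu$, we have $N_*\le3\max\{\sqrt\kappa,\sqrt{nL/\mu}/s\}$. Choose the slower of the two instances. Passing from squared distance to function value loses at most a factor $\kappa$. ∎
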